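# Transformation to Independence in Nonparametric Regression and Autoregression without an Additive Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Model-free Bootstrap rests on transforming the data into independent and identically distributed (i.i.d.) variables, but the transformation has to be estimated. We ask whether a randomized, data-based transformation can stay close to the true probability integral transform while its whole output is within total variation distance \(\varepsilon\) of an i.i.d. uniform sequence. For stationary Markov processes of any finite order with a bounded Hölder transition density, polynomially decaying tails and a polynomial rate of absolute regularity, we show that it can, sequentially and over an infinite horizon, however small the Hölder exponent. For i.i.d. regression on \([0,1]^d\), the output is also required to be independent of the regressors. Assuming only that the conditional distribution function is continuous in the response and \(\beta\)-Hölder in the regressor, we find the best possible accuracy up to logarithmic factors. For fixed \(\varepsilon\) it is \(n^{-(2\beta-d)/(4\beta)}\) if \(\beta\ge d\), it is \(n^{-(2\beta-d)/(2\beta+2d)}\) if \(d/2<\beta<d\), and it does not tend to zero if \(\beta\le d/2\). With additive standard normal errors the first rate holds for all \(\beta>d/2\). Dropping that model therefore has a polynomial price exactly when \(d/2<\beta<d\).

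**Keywords and phrases:** Model-free Bootstrap, Non-additive Regression Model, Markov Process, Probability Integral Transform, Conformal Prediction, Minimax Rate.

## 1. Introduction

Let \((X_i,Y_i)\), \(i=1,2,\dots\), be regression data with real responses. The pairs may be i.i.d., or they may come from a Markov process with \(X_i=(Y_{i-1},\dots,Y_{i-d})\). An additive model
\[
Y_i=m(X_i)+\xi_i \tag{1.1}
\]
supplies i.i.d. errors \(\xi_i\). Without such a model, put \(D_x(y)=P(Y_i\le y\mid X_i=x)\). If \(D_x\) is continuous, the variables
\[
U_i=D_{X_i}(Y_i) \tag{1.2}
\]
are i.i.d. Unif(0,1) in both settings [17]. This is the basis of the Model-free Bootstrap of Politis [15] and of its Markov version [13].

In practice \(D_x\) is estimated. Wang and Politis [19] study the resulting bootstrap confidence intervals for \(m(x)\). They treat the estimated residuals as approximately uniform, and their Theorem 4.5 replaces them by exact uniforms. We take up the question underneath: **can one compute residuals \(\hat u_i\) that are close to the \(U_i\) and that no test can tell from an i.i.d. uniform sequence?** Each requirement is easy alone. Fresh random numbers satisfy the second, and a consistent estimator of \(D_x\) satisfies the first.

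Exact answers are known when there is a suitable sufficient statistic. Examples are sequential ranks [2], recursive residuals [5], conditional probability integral transforms [12], and the on-line compression models of Vovk, Gammerman and Shafer [18]. In particular, conformal p-values of exchangeable pairs are exactly i.i.d. uniform, although they need not be independent of the regressors.

For dependent data, conformal methods come with bounds on coverage probabilities [11] or on the long-run frequency of errors [7]. These do not identify the joint law of the errors. Approximate co-sufficient sampling [1, 4] gives total variation guarantees in parametric models, and local permutation [9] does so for binned tests of conditional independence. Estimated versions of (1.2) have been used for such tests too [14]. We know of no published result that gives either of the following.

**(i) Markov processes.** Suppose the process is stationary, has finite order and a bounded Hölder transition density, and has polynomially decaying tails and absolute regularity coefficients. We construct sequential residuals whose entire infinite sequence is within \(\varepsilon\) of i.i.d. uniform, and whose mean error decays polynomially (Theorem 5.1). Any positive Hölder exponent suffices, at any order. One consequence is a sequence of asymptotically correct prediction sets whose errors are, up to \(\varepsilon\), i.i.d. Bernoulli.

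**(ii) Regression.** Here the residuals must be independent of the regressors as well. For an arbitrary design on \([0,1]^d\) and a conditional distribution function that is continuous in \(y\) and \(\beta\)-Hölder in \(x\), we determine the optimal error up to logarithms, jointly in \(n\) and \(\varepsilon\) (Theorem 5.2). Its exponent changes form at \(\beta=d\). Under (1.1) with standard normal errors there is no such change (Theorem 5.3).

Several tools are borrowed. The Markov construction uses the splitting idea of Nummelin [10] with an estimated kernel, as in Bertail and Clémençon [3], together with the standard forgetting argument for filters [6] and blocking [20]. The regression construction conditions on logistic sufficient statistics, as in Rosenbaum [16]. The lower bounds use random-sign perturbations familiar from minimax testing [8].

Section 2 states the assumptions. Sections 3 and 4 give the two constructions and their lemmas. Section 5 contains the main results and Section 6 discusses their limits. Proofs are in the Appendix.

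**Remark 1.1.** Our transformations are randomized and not invertible. Invertibility must be given up, because an invertible map preserves total variation distance. It cannot bring two data laws at distance more than \(2\varepsilon\) within \(\varepsilon\) of one common law.

## 2. Assumptions and problem set up

Write \(\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|\), and use the maximum norm for points of Euclidean space. Positive constants \(C,c\) may change from line to line. Unless stated otherwise they depend only on the parameters of the class.

**Assumption A for Markov processes.** For \(d\ge1\), \(0<\tau\le1\) and \(A\ge1\), the class \(\mathcal M(d,\tau,A)\) consists of the stationary real Markov processes of order \(d\) such that:

(i) the transition density satisfies \(k\le A\) and \(|k(y|x)-k(y'|x')|\le A|(x,y)-(x',y')|^\tau\);

(ii) \(P(|Y_0|\ge R)\le AR^{-\tau}\) for \(R\ge1\);

(iii) \(\mathrm{mix}(g)\le Ag^{-\tau}\) for \(g\ge1\), where \(\mathrm{mix}(g)\) is the total variation distance between the joint law of \((Y_i)_{i\le0}\) and \((Y_i)_{i\ge g}\) and the product of their laws.

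For \(\beta>0\) put \(s=\lceil\beta\rceil-1\). Let \(\|f\|_\beta\) be the largest supremum norm of a derivative of \(f\) of order at most \(s\), plus the largest \((\beta-s)\)-Hölder seminorm of a derivative of order \(s\).

**Assumption B for regression.** For \(d\ge1\), \(\beta>0\) and \(A\ge2\), the class \(\mathcal P(\beta,A)\) consists of the laws of i.i.d. pairs with \(X_i\in[0,1]^d\) such that:

(i) \(D_x\) is a continuous distribution function for every \(x\in[0,1]^d\);

(ii) \(\|x\mapsto D_x(y)\|_\beta\le A\) for every \(y\).

The law of \(X_i\) is arbitrary, and no conditional density need exist.

A *transformation* computes residuals \(\hat u_i\in[0,1]\) from the data and independent auxiliary random variables. It is *sequential* if \(\hat u_i\) uses no observation after time \(i\). Its error is
\[
e_n(P)=\frac1n\sum_{i=1}^nE|\hat u_i-U_i|.
\]
In regression we also define
\[
\Delta_n(P)=\mathrm{TV}\big\{\mathrm{law}(X_i,\hat u_i)_{i\le n},\ \mathrm{law}(X_i,U_i)_{i\le n}\big\},
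\]
\[
\kappa=\kappa_n(\varepsilon)=\frac1n\Big(\frac n{\varepsilon^2}\Big)^{d/(2\beta)},\qquad a_n(\varepsilon)=\min(1,\kappa)^{\theta},\qquad\theta=\min\Big\{\frac12,\frac\beta{\beta+d}\Big\}. \tag{2.1}
\]

Both constructions work in *epochs*. Epoch \(L\) consists of the times \(n,\dots,2n-1\), where \(n=2^L\). The earlier observations form its *pilot sample*. To *skip* a time means to output an independent uniform variable. We use two standard facts.

**Lemma 2.1.** *(a) Let \(Z_1,V_1,Z_2,V_2,\dots\) be independent, let \(T_0\) be constant, and let \((T_j,W_j)\) be a function of \((T_{j-1},Z_j,V_j)\). If each \(W_j\) is uniform and independent of \(T_j\), then the \(W_j\) are i.i.d. uniform.*

*(b) Let \(W_j\) be random vectors in unit cubes, adapted to a filtration \((\mathcal F_j)\). Suppose the law of \(W_j\) given \(\mathcal F_{j-1}\) is at expected total variation distance at most \(\varepsilon_j\) from uniform. Then the law of the whole sequence given \(\mathcal F_0\) is at expected distance at most \(\sum_j\varepsilon_j\) from uniform.*

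## 3. Transformation for Markov Processes

Rounding the process to intervals destroys the Markov property, because the position of \(Y_i\) inside its interval carries memory. Rounding more finely reduces that memory, but creates too many states. We instead mark transitions at random, so that along a run of accepted transitions the memory is very small while the intervals stay coarse.

A second difficulty is that the regressors depend on earlier responses. We cut the series into nearly independent rows and compare only observations in the same column.

Fix the constants
\[
\gamma=\frac{\tau}{16(d+1)},\quad J=\Big\lceil\frac5{\gamma\tau}\Big\rceil,\quad\gamma_1=\min\Big\{\frac\gamma2,\frac\tau{16(J+1)d}\Big\},\quad\gamma_2=\frac{\gamma_1\tau}{2d+2}.
\]
In epoch \(L\) put \(\rho=2^{-\lfloor\gamma L\rfloor}\), \(w=2^{-\lfloor\gamma_1L\rfloor}\) and \(R=2^{\lfloor\gamma_2L\rfloor}\). Divide \([-R,R)\) into *fine* intervals of length \(\rho\) and into *coarse* intervals of length \(w\). Products of these are fine and coarse cubes. The *label* of \(y\) is its coarse interval, or one of the two tails. Labels are ordered from left to right.

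(i) **Pilot estimate.** For a fine cube \(F\subset\mathbb R^d\) and a fine interval \(I\), let \(N(F)\) count the times \(d<i<n\) with \(X_i\in F\), and let \(N(F,I)\) count those with \(Y_i\in I\) as well. On \(F\times I\) put \(\hat k=N(F,I)/\{\rho N(F)\}\) if \(N(F)\ge n^{3/4}\), and \(\hat k=0\) otherwise.

(ii) **Marks.** On each coarse cube of \([-R,R)^{d+1}\), let \(\underline k\) be the minimum of \(\hat k\) if that minimum is at least \(w^\tau\). Put \(\underline k=0\) everywhere else. Using independent randomization, *accept* the transition \((X_i,Y_i)\) with probability \(\underline k(Y_i|X_i)/\hat k(Y_i|X_i)\), read as zero where \(\underline k=0\).

(iii) **Rows.** Cut the epoch into \(B=\lfloor n^{\tau/4}\rfloor\) segments of length \(\lfloor n/B\rfloor\), and skip any leftover times. Skip the first \(g=\lceil\sqrt n\rceil\) times of each segment. The rest of the segment is a *row*, with positions \(j=1,2,\dots\). Only transitions at positions \(j>d\) are marked.

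(iv) **Contexts.** Position \(j>(J+1)d\) of a row is *usable* if the preceding \(Jd\) transitions were accepted. Its *context* is the string of the preceding \((J+1)d\) labels. Skip all other positions.

(v) **Residuals.** At a usable position \(j\), take the current row and all earlier rows in which position \(j\) is usable with the same context. Let \(N\) be their number. Of these, let \(N_<\) have a smaller label at position \(j\) than the current row, and let \(N_=\) have the same label, counting the current row. With a fresh uniform \(V\), output
\[
\hat u=(N_<+VN_=)/N. \tag{3.1}
\]

This transformation is sequential. The following statements hold under Assumption A for all large \(n\).

**Lemma 3.1.** *There is an event \(\mathcal E\), determined by the pilot sample, with \(P(\mathcal E^c)\le Cn^{-\tau/4}\), on which:*

*(a) \(|k/\hat k-1|\le\delta:=Cn^{-\gamma\tau/2}\) wherever \(\underline k>0\);*

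*(b) a stationary transition independent of the pilot sample is rejected with probability at most \(Cn^{-c}\).*

Let \(\tilde P\) be the law under which the past before time \(n\) and the \(B\) rows are independent, with their true marginal laws. Applying Assumption A (iii) once for each row gives
\[
\mathrm{TV}(P,\tilde P)\le B\,\mathrm{mix}(g)\le An^{-\tau/4}. \tag{3.2}
\]
Let \(\mathcal G_j\) be generated by that past, including its auxiliary variables, and by the labels, marks and outputs at positions at most \(j\) in all rows.

**Lemma 3.2.** *Under \(\tilde P\) and on \(\mathcal E\), the rows are independent given \(\mathcal G_{j-1}\). If position \(j\) of a row is usable with context \(\sigma\), then the conditional law of its label is within \(n^{-2}\) of a law \(\mu_\sigma\) that depends only on \(\sigma\), \(k\) and the pilot sample.*

**Theorem 3.3.** *Given all earlier observations and auxiliary variables, the law of the \(n\) residuals of the epoch is at expected total variation distance at most \(Cn^{-c}\) from uniform. Their mean absolute error is at most \(Cn^{-c}\). The exponent \(c>0\) depends only on \(d\) and \(\tau\).*

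## 4. Transformation for Regression

In regression a test sees the regressors exactly, so their variation inside a cell cannot be hidden. We split each response into binary decisions and condition each decision on power sums of the regressors.

For \(q,v\in[0,1]\) define \(\Psi(q,0,v)=qv\) and \(\Psi(q,1,v)=q+(1-q)v\). Given integer vectors \(\phi_1,\dots,\phi_N\) and bits \(Z_1,\dots,Z_N\), put \(T_j=\sum_{i\le j}Z_i\phi_i\). Let \(c_j(z)\) be the number of binary strings of length \(j\) for which \(T_j=z\), and put
\[
q_j=c_{j-1}(T_j)/c_j(T_j). \tag{4.1}
\]

**Lemma 4.1.** *Under \(Q\), let the bits be independent with log-odds \(\vartheta^\top\phi_j\), for an arbitrary vector \(\vartheta\).*

*(a) If the \(V_j\) are i.i.d. uniform and independent of the bits, then the \(\Psi(q_j,Z_j,V_j)\) are i.i.d. uniform under \(Q\).*

*(b) Put \(p'_j=Q(Z_j=0)\). Suppose that \(\min(p'_j,1-p'_j)\le\bar p\) for all \(j\), and that \(T_N\) takes at most \(e^H\) values, where \(H\ge1\). Then every law \(P\) of the bits with Kullback–Leibler divergence \(\mathrm{KL}(P\|Q)\le1\) satisfies*
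\[
E_P\sum_{j\le N}|q_j-p'_j|\le C\big(\sqrt{N\bar pH}+H\big).
\]

Let \(\beta>d/2\), fix an epoch of length \(n=2^L\) and a tolerance \(\varepsilon\in(0,1)\), and put \(a=a_n(\varepsilon)\) and \(\delta=\varepsilon/\sqrt{nL}\). If \(\kappa\ge1\), or if \(n\) is below a large constant, skip the epoch. Otherwise
\[
\varepsilon>n^{-\beta},\qquad a\ge n^{-\beta/(2\beta+d)}\ge n^{-1/2},\qquad\kappa\le a^2,\qquad\kappa\le a^{1+d/\beta}. \tag{4.2}
\]
The constants \(C_1,C_2,K\) below are sufficiently large, and \(K\) is an integer.

(i) **Pilot estimate.** Divide \([0,1]^d\) into cubes of side \(h_0=1/\lceil n^{1/(2\beta+d)}\rceil\). Let \(N(x)\) pilot regressors lie in the cube containing \(x\). Among the weights \(\lambda_j(x)\) on those points such that \(\sum_j\lambda_j(x)f(X_j)=f(x)\) for every polynomial \(f\) of degree at most \(s\), take the ones of least Euclidean norm. Let \(\hat D_x(y)\) be \(\sum_j\lambda_j(x)1\{Y_j\le y\}\), truncated to \([0,1]\), and put
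\[
r(x)=\min\big\{2,\ C_1\big(h_0^\beta\sqrt{N(x)}+\sqrt L\big)\|\lambda(x)\|_2\big\}.
\]
If no such weights exist, put \(\hat D_x=0\), \(\|\lambda(x)\|_2=\infty\) and \(r(x)=2\). For an interval \(I\), write \(D_x(I)\) and \(\hat D_x(I)\) for the increments over \(I\).

(ii) **Tree.** The \(n-1\) pilot responses cut the line into \(n\) intervals, closed on the right. Make these the leaves of a binary tree of depth \(L\). Each node \(I\) is an interval, with left child \(I_0\) and right child \(I_1\). Let \(I_i^l\) be the node of depth \(l\) containing \(Y_i\), and let the bit \(Z_{il}\) record which child of \(I_i^{l-1}\) it is.

(iii) **Groups.** Call the pair \((i,I)\) *active* if
\[
\min_{b=0,1}\hat D_{X_i}(I_b)\ge\max\{a,2r(X_i)\}.
\]
In that case let \(v_b\) be the largest integer power of 2 not exceeding \(\hat D_{X_i}(I_b)\). Put \(v=\min(v_0,v_1)\), \(\bar v=\max(v_0,v_1)\) and \(h=1/\lceil(C_2/(\delta v))^{1/\beta}\rceil\). The *type* of the pair consists of \(I\), \((v_0,v_1)\), and the cube containing \(X_i\) in the grid of side \(h\). At level \(l\), a *group* consists of the times \(i\) in the epoch for which \((i,I_i^{l-1})\) is active with a given type.

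(iv) **Residuals.** Put \(z_i=\lfloor n^KX_i\rfloor\), coordinatewise, and let \(\phi_i\) list the monomials in \(z_i\) of degree at most \(KL\). In each group compute \(q_{il}\) by (4.1) from the bits \(Z_{il}\), taken in time order. If \((i,I_i^{l-1})\) is inactive, put \(q_{il}=1-Z_{il}\). Starting from fresh uniforms \(V_{i,L+1}\), define
\[
V_{il}=\Psi(q_{il},Z_{il},V_{i,l+1}),\qquad\hat u_i=V_{i1}. \tag{4.3}
\]

At an inactive pair, (4.3) gives \(V_{il}=V_{i,l+1}\). The transformation is sequential. The following statements hold under Assumption B.

**Lemma 4.2.** *Let \(\mathcal E\) be the event that \(\sup_y|\hat D_{X_i}(y)-D_{X_i}(y)|\le r(X_i)/2\) for all \(i\) in the epoch. Given all regressors, \(\mathcal E^c\) has probability at most \(n^{-\beta-1}\). Moreover \(E\,r(X_i)\le C\sqrt L\,a\).*

**Lemma 4.3.** *On \(\mathcal E\), each type has a vector \(\vartheta\) such that all active pairs \((i,I)\) of that type satisfy*
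\[
\Big|\log\frac{D_{X_i}(I_1)}{D_{X_i}(I_0)}-\vartheta^\top\phi_i\Big|\le\delta.
\]
*For a given depth and given \((v_0,v_1)\), at most \(Ch^{-d}/\bar v\) types occur.*

**Theorem 4.4.** *Given all regressors and all earlier observations and auxiliary variables, the law of the residuals of the epoch is at expected total variation distance at most \(\varepsilon\) from uniform. Their mean absolute error is at most \(C(L+1)^Ca_n(\varepsilon)\).*

## 5. Main Results

**Theorem 5.1 (Markov processes).**

*(i) For every \(d,\tau,A\) and \(\varepsilon\in(0,1)\) there is a sequential transformation with the following property. For every process in \(\mathcal M(d,\tau,A)\), the law of the infinite sequence \((\hat u_i)_{i\ge1}\) is within total variation distance \(\varepsilon\) of the i.i.d. uniform law, and*
\[
e_n\le Cn^{-c}\qquad\text{for all }n.
\]
*Here \(c>0\) depends only on \(d,\tau\), and \(C\) only on \(d,\tau,A,\varepsilon\).*

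*(ii) There is a single sequential transformation, using no knowledge of \(d,\tau,A\), with the following property. For every process in any of these classes, \(e_n\to0\), and the total variation distance of \((\hat u_i)_{i\ge n}\) from the i.i.d. uniform law tends to zero.*

**Theorem 5.2 (Regression).**

*(i) Let \(\beta>d/2\). For every \(\varepsilon\in(0,1)\) there is a sequential transformation such that, for all \(P\in\mathcal P(\beta,A)\) and all \(n\ge3\),*
\[
\Delta_n(P)\le\varepsilon,\qquad e_n(P)\le C(\log n)^Ca_n(\varepsilon).
\]

*(ii) Let \(\beta>0\) and \(\varepsilon_0<1\), and let \(P_0\) be the uniform law on \([0,1]^{d+1}\). There are \(c>0\) and \(n_0\) such that the following holds for \(n\ge n_0\) and \(0<\varepsilon\le\varepsilon_0\). Every transformation, sequential or not, with \(\Delta_n\le\varepsilon\) on \(\mathcal P(\beta,A)\) satisfies*
\[
e_n(P_0)\ge c\,a_n(\varepsilon).
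\]

**Theorem 5.3 (Additive normal model).** *Consider (1.1) for i.i.d. pairs, with an arbitrary design on \([0,1]^d\), \(\|m\|_\beta\le1\), and standard normal \(\xi_i\) independent of \(X_i\). Let \(0<\varepsilon\le\varepsilon_0<1\) and let \(n\) be large. Among all transformations with \(\Delta_n\le\varepsilon\) on this class, the smallest worst-case value of \(e_n\) lies between two constant multiples of \(\min(1,\kappa)^{1/2}\). The constants depend only on \(\beta,d,\varepsilon_0\).*

For fixed \(\varepsilon\), the optimal errors are as follows. The last column holds up to logarithmic factors.

| Smoothness | Additive normal model | Model-free |
|---|---|---|
| \(\beta\le d/2\) | \(1\) | \(1\) |
| \(d/2<\beta<d\) | \(n^{-(2\beta-d)/(4\beta)}\) | \(n^{-(2\beta-d)/(2\beta+2d)}\) |
| \(\beta\ge d\) | \(n^{-(2\beta-d)/(4\beta)}\) | \(n^{-(2\beta-d)/(4\beta)}\) |

**Corollary 5.4.** *Fix \(\alpha\in(0,1)\) and use the transformation of Theorem 5.1(i) or 5.2(i), under the corresponding assumptions. Let \(\Gamma_i\) be the set of \(y\) for which \(Y_i=y\) would give \(\hat u_i\in[\alpha/2,1-\alpha/2]\). Then the sequence \((1\{Y_i\notin\Gamma_i\})_{i\ge1}\) is within total variation distance \(\varepsilon\) of an i.i.d. Bernoulli\((\alpha)\) sequence. In regression this holds jointly with the regressors, the Bernoulli sequence being independent of them.*

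*Moreover, let \(\Gamma_i^0=\{y:\alpha/2\le D_{X_i}(y)\le1-\alpha/2\}\) be the oracle interval. Averaged over \(i\le n\), the probability that \(Y_i\) lies in exactly one of \(\Gamma_i\) and \(\Gamma_i^0\) is at most \(4\sqrt{e_n}\).*

**Remark 5.5.** Take \(d=1\) and \(\beta=2\), as in [19]. Kernel residuals with bandwidth of order \(n^{-1/5}\) have \(e_n(P_0)=O(n^{-2/5})\), which is \(o(n^{-3/8})\). By Theorem 5.2(ii), their worst-case \(\Delta_n\) tends to one. The same is true after any correction that preserves this accuracy.

## 6. Discussion

Theorems 5.1 and 5.2 use different criteria. In regression, a test can use the exact regressors to find dependence at arbitrarily fine scales. In a Markov process the regressors are past responses, so the residual sequence cannot be independent of them. A test of that sequence sees the past only through the residuals, and hence only at the resolution we choose to reveal. This is why Theorem 5.1 needs no relation between smoothness and order.

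The results have three limitations. The exponent in Theorem 5.1 is small, and we do not claim it is optimal. The bounds in Theorem 5.2 differ by a power of \(\log n\). Finally, the constructions establish what is statistically possible and are not tuned for practice. In particular, we give no efficient algorithm for the counts in (4.1).

## 7. Appendix: Proof

**Proof of Lemma 2.1.**

(a) Suppose \(W_1,\dots,W_{j-1}\) are i.i.d. uniform and independent of \(T_{j-1}\). Then they are independent of \((T_{j-1},Z_j,V_j)\), hence of \((T_j,W_j)\). This gives the same statement for \(j\).

(b) For a finite sequence, replace the \(W_j\) by independent uniforms one at a time, starting from the last. The \(j\)th replacement costs at most \(\varepsilon_j\). For an infinite sequence, total variation distance is the supremum of the distances between initial segments. ∎

**Proof of Lemma 3.1.**

The difference \(N(F,I)-\sum_i1\{X_i\in F\}D_{X_i}(I)\) is a sum of martingale differences bounded by one. By Azuma's inequality it is at most \(n^{5/8}\) in absolute value for all \(F,I\), except with probability \(2(2R/\rho)^{d+1}\exp(-n^{1/4}/2)\). In that case, if \(N(F)\ge n^{3/4}\), then on \(F\times I\)
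\[
|\hat k-k|\le A\rho^\tau+n^{-1/8}/\rho\le C\rho^\tau. \tag{7.1}
\]
Where \(\underline k>0\) we have \(\hat k\ge w^\tau\). Thus \(|k/\hat k-1|\le C(\rho/w)^\tau\le Cn^{-\gamma\tau/2}\), which is (a).

The stationary density \(f\) of \(X_i\) is an average of products of \(d\) transition densities, so it is \(\tau\)-Hölder with constant \(dA^d\). Call a coarse cube in \([-R,R)^d\) *heavy* if \(f\ge w^\tau\) throughout it. On the other coarse cubes \(f\le Cw^\tau\). Hence \(X_i\) lies outside the heavy cubes with probability at most \(C(R^{-\tau}+R^dw^\tau)\).

A fine cube \(F\) inside a heavy cube has probability at least \(\rho^dw^\tau\ge n^{-\tau/16}\). Assumption A (iii) gives \(\mathrm{Var}\,N(F)\le Cn^{2-\tau/2}\). There are at most \(Cn^{\tau/8}\) fine cubes. By Chebyshev's inequality, all those inside heavy cubes have \(N(F)\ge n^{3/4}\), except with probability
\[
Cn^{\tau/8}\,n^{-\tau/2+\tau/8}=Cn^{-\tau/4}.
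\]
Let \(\mathcal E\) be the event that this bound and the martingale bounds hold.

On \(\mathcal E\), for \(x\) in a heavy cube and \(y\in[-R,R)\), (7.1) gives \(\underline k(y|x)\ge k(y|x)-Cw^\tau\). By (a), the acceptance probability given such an \(x\) is at least
\[
(1-\delta)\{D_x([-R,R))-CRw^\tau\}.
\]
The rejection probability is therefore at most \(C(\delta+R^{-\tau}+R^dw^\tau)\le Cn^{-c}\). ∎

**Proof of Lemma 3.2.**

Given the past, the rows with their marks are independent. Their labels and marks are generated row by row, and the outputs depend only on labels, marks and independent uniforms. So the rows remain independent given \(\mathcal G_{j-1}\).

Split the \((J+1)d\) values preceding a usable position into consecutive vectors \(\zeta_0,\dots,\zeta_J\in\mathbb R^d\). The context assigns each \(\zeta_l\) to a coarse cube, and \(\zeta_J\) is the current regressor.

By the Markov property, given \(\mathcal G_{j-1}\) and \(\zeta_0\), the density of \((\zeta_1,\dots,\zeta_J)\) on these cubes is proportional to \(\prod_{l=1}^JK_l(\zeta_{l-1},\zeta_l)\). Here \(K_l\) is a product of \(d\) factors \(k\underline k/\hat k\). The values of \(\underline k\) are positive and are fixed by the context. After dividing by a constant, Lemma 3.1(a) gives
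\[
(1-\delta)^d\le K_l\le(1+\delta)^d.
\]

Let \(H_l(\zeta_l)\) be the integral of \(\prod_{t>l}K_t\) over \(\zeta_{l+1},\dots,\zeta_J\), with \(H_J=1\). The conditional law is that of a Markov chain with transition densities
\[
\frac{K_l(\zeta,\zeta')H_l(\zeta')}{\int K_l(\zeta,z)H_l(z)\,dz}\ \ge\ (1-2d\delta)\frac{H_l(\zeta')}{\int H_l(z)\,dz}.
\]
The right side does not depend on \(\zeta\), so each step contracts total variation distance by the factor \(2d\delta\). The laws of \(\zeta_J\) for any two values of \(\zeta_0\) thus differ by at most \((2d\delta)^J\le Cn^{-5/2}\le n^{-2}\).

These transition densities depend only on the context, \(k\) and the pilot sample. Let \(\mu_\sigma\) be the law of the next label when \(\zeta_0\) is the center of its cube. Averaging over \(\zeta_0\) proves the claim. ∎

**Proof of Theorem 3.3.**

By (3.2) and Lemma 3.1, we may work under \(\tilde P\) and on \(\mathcal E\), at a cost of \(Cn^{-\tau/4}\) in both assertions.

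*Distribution.* Condition on \(\mathcal G_{j-1}\), which fixes the usable rows and their contexts at position \(j\). By Lemma 3.2, at a cost of \(Bn^{-2}\) we may take their labels to be independent with laws \(\mu_\sigma\).

Within one context the labels are then i.i.d. Given the histogram of the first \(N\) of them, the last is a random draw from that histogram. So (3.1) is uniform and independent of the histogram. By Lemma 2.1(a), all outputs at position \(j\) are i.i.d. uniform. Lemma 2.1(b), applied across positions, bounds the total cost by \(1/n\).

*Accuracy.* By Lemma 3.1(b), the expected fraction of skipped times is at most \(C(Bg/n+n^{-c})\le Cn^{-c}\).

At a usable position, condition on \(\mathcal G_{j-1}\) and on the current row, whose observation is \((X,Y)\). The other \(N-1\) labels in (3.1) are independent. Each has a law that is a mixture of label laws under \(D_{x'}\), with \(x'\) in the coarse cube of \(X\). For such \(x'\),
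\[
\mathrm{TV}(D_X,D_{x'})=\int\{k(y|X)-k(y|x')\}_+\,dy\le\chi(X):=2ARw^\tau+1-D_X([-R,R)).
\]
Suppose \(Y\) has the coarse label \([y_-,y_+)\). By the variance bound for independent indicators, \(N_</N\) and \((N_<+N_=)/N\) are within \(CN^{-1/2}+\chi(X)\) of \(D_X(y_-)\) and \(D_X(y_+)\), respectively, in mean absolute value. The last two numbers enclose \(U\) and differ by at most \(Aw\). The conditional error is thus at most
\[
C\{N^{-1/2}+\chi(X)+w\}+1\{|Y|\ge R\}.
\]
All terms except the first have expectation at most \(Cn^{-c}\).

There are at most \((2R/w)^{(J+1)d}\le Cn^{\tau/8}\le C\sqrt B\) contexts. By the Cauchy–Schwarz inequality, the sum of \(N^{-1/2}\) over the rows at one position is at most \(CB^{3/4}\). Its average is at most \(CB^{-1/4}\). ∎

**Proof of Lemma 4.1.**

(a) Under \(Q\), the probability of a string depends on it only through \(T_j\). Hence \(Q(Z_j=0\mid T_j)=q_j\), and \(\Psi(q_j,Z_j,V_j)\) is uniform given \(T_j\). Apply Lemma 2.1(a).

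(b) Let \(q_j(\cdot)\) and \(p'_j(\cdot)\) be the laws on \(\{0,1\}\) that give masses \(q_j\) and \(p'_j\) to zero. Put
\[
\eta_j=1-\sum_{b=0,1}\sqrt{q_j(b)p'_j(b)}.
\]
Given \(T_j\) and the later bits, \(Z_j\) has law \(q_j(\cdot)\) under \(Q\). Conditioning backwards in time gives
\[
E_Q\Big[\prod_j\frac{\sqrt{p'_j(Z_j)/q_j(Z_j)}}{1-\eta_j}\ \Big|\ T_N\Big]=1.
\]
Let \(\pi(z)=Q(T_N=z)\). Since \(q_j(Z_j)=c_{j-1}(T_{j-1})/c_j(T_j)\), we have \(\prod_jq_j(Z_j)=1/c_N(T_N)\). Also \(\prod_jp'_j(Z_j)=\pi(T_N)/c_N(T_N)\). Therefore
\[
E_Q\exp\Big(\sum_j\eta_j\Big)\le E_Q\prod_j(1-\eta_j)^{-1}=\sum_z\sqrt{\pi(z)}\le e^{H/2}.
\]
The inequality \(E_Pf\le\mathrm{KL}(P\|Q)+\log E_Qe^f\) now gives \(E_P\sum_j\eta_j\le3H/2\).

For a symbol \(b\) with \(p'_j(b)\le\bar p\), we have \(|\sqrt{q_j(b)}-\sqrt{p'_j(b)}|\le\sqrt{2\eta_j}\). Hence
\[
|q_j-p'_j|\le2\eta_j+2\sqrt{2\bar p\eta_j}.
\]
Sum over \(j\) and apply the Cauchy–Schwarz inequality. ∎

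**Proof of Lemma 4.2.**

Condition on all regressors and fix \(x\). By Taylor's theorem, the bias of the untruncated estimate is at most
\[
Ch_0^\beta\|\lambda\|_1\le Ch_0^\beta\sqrt{N(x)}\|\lambda\|_2,
\]
uniformly in \(y\). By symmetrization and Doob's inequality, the supremum over \(y\) of its absolute centered part has mean at most \(4\|\lambda\|_2\). By the bounded differences inequality, it exceeds \((4+t)\|\lambda\|_2\) with probability at most \(e^{-2t^2}\). Take \(t=C\sqrt L\) and a union bound over the epoch. Truncation does not increase the error, and the bound is trivial when \(r(x)=2\). This proves the first assertion.

For the second, form the matrix of monomials of degree at most \(s\) at \(X_i\) and at the \(N=N(X_i)\) pilot points in its cube. Index the row of \(X_i\) by zero, and let \(\Pi\) be the orthogonal projection onto the column space. Given the cube and \(N\), the rows are exchangeable, so \(\Pi_{00}\) has conditional mean at most \(C/(N+1)\).

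If \(\Pi_{00}<1\), the weights \(\Pi_{0j}/(1-\Pi_{00})\) reproduce polynomials and have squared norm \(\Pi_{00}/(1-\Pi_{00})\). In all cases, then, \(\min(1,\|\lambda\|_2^2)\le2\Pi_{00}\).

For a cube of probability \(p>0\), the mean of \(1/(N+1)\) is at most \(1/(np)\). Summing over cubes gives \(E(N+1)^{-1}\le h_0^{-d}/n\). Consequently
\[
E\,r(X_i)\le CE\frac{h_0^\beta\sqrt N+\sqrt L}{\sqrt{N+1}}\le C\Big(h_0^\beta+\sqrt{Lh_0^{-d}/n}\Big)\le C\sqrt L\,n^{-\beta/(2\beta+d)}.
\]
Now use (4.2). ∎

**Proof of Lemma 4.3.**

On \(\mathcal E\), estimated interval masses at \(X_i\) are in error by at most \(r(X_i)\). An active pair therefore satisfies
\[
v_b/2\le D_{X_i}(I_b)\le3v_b,\qquad b=0,1. \tag{7.2}
\]
Let \(f_b\) be the Taylor polynomial of degree \(s\) of \(x\mapsto D_x(I_b)\) at a corner of the cube of the type. Since \(v\ge a/2\), (4.2) shows that \(\delta v\) is at least a fixed negative power of \(n\). For large \(C_2\) and \(K\),
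\[
|D_{X_i}(I_b)-f_b(z_i/n^K)|\le C(h^\beta+n^{-K})\le\delta v/32.
\]
Thus \(f_b(z_i/n^K)/v_b\in[1/4,4]\), and replacing \(D_{X_i}(I_b)\) by \(f_b(z_i/n^K)\) changes its logarithm by at most \(\delta/8\).

The Taylor series of the logarithm about 4 converges geometrically on \([1/4,4]\). A truncation of degree \(CL\) has error at most \(\delta/8\). Composing it with \(f_b/v_b\) and adding \(\log v_b\) approximates \(\log D_{X_i}(I_b)\) within \(\delta/4\) by a polynomial in \(z_i\) of degree at most \(KL\). Subtracting the two polynomials gives \(\vartheta\).

To count types, fix a cube of side \(h\). Polynomial interpolation and Taylor's theorem provide a bounded number of points \(x_t\) in the cube such that, for every interval \(I\),
\[
\sup_{x\in\text{cube}}D_x(I)\le C\sum_tD_{x_t}(I)+Ch^\beta.
\]
If \(I\) occurs in a type with this cube, the left side is at least \(\bar v/2\) by (7.2). The last term is at most \(\bar v/4\) for large \(C_2\). So \(\sum_tD_{x_t}(I)\ge c\bar v\). Nodes of equal depth are disjoint, so at most \(C/\bar v\) of them qualify. There are \(h^{-d}\) cubes. ∎

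**Proof of Theorem 4.4.**

The claim is immediate for a skipped epoch. Otherwise, condition on all regressors and on the past, and suppose \(\mathcal E\) holds. By Lemma 4.2 and (4.2), \(\mathcal E^c\) has probability at most \(\min(\varepsilon/2,a)\).

*Distribution.* Define a law \(Q\) for the bits by moving each observation independently down the tree. At an active pair use the log-odds \(\vartheta^\top\phi_i\) of Lemma 4.3. At an inactive pair use the true conditional probability.

Two Bernoulli laws whose log-odds differ by at most \(\delta\) have divergence at most \(\delta^2/8\). Hence \(\mathrm{KL}(P\|Q)\le nL\delta^2/8=\varepsilon^2/8\), and Pinsker's inequality gives \(\mathrm{TV}(P,Q)\le\varepsilon/4\).

We claim that under \(Q\) the \(V_{il}\) are i.i.d. uniform given all bits at levels below \(l\). This holds for \(l=L+1\). If it holds for \(l+1\), then the \(V_{i,l+1}\) are i.i.d. uniform and independent of all bits at levels up to \(l\). Given the bits at levels below \(l\), the groups at level \(l\) are fixed and their bits are independent. Lemma 4.1(a) applies in each group, and inactive pairs retain their own \(V_{i,l+1}\). The claim follows by backward induction, and \(l=1\) gives the first assertion.

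*Accuracy.* Let \(p_{il}\) be the true probability that \(Z_{il}=0\) given \(X_i\) and \(I_i^{l-1}\), and put
\[
U_{il}=\frac{D_{X_i}(I_i^{l-1}\cap(-\infty,Y_i])}{D_{X_i}(I_i^{l-1})}.
\]
Then \(U_{i1}=U_i\) and \(U_{il}=\Psi(p_{il},Z_{il},U_{i,l+1})\). The map \(\Psi\) is 1-Lipschitz in its first argument. At \((p_{il},Z_{il})\), its slope in the last argument is \(D_{X_i}(I_i^l)/D_{X_i}(I_i^{l-1})\). Iteration gives
\[
|\hat u_i-U_i|\le D_{X_i}(I_i^L)+\sum_{l=1}^LD_{X_i}(I_i^{l-1})|q_{il}-p_{il}|. \tag{7.3}
\]
The function \(\hat D_{X_i}\) is constant inside each leaf, and \(D_{X_i}\) is continuous. So the first term is at most \(r(X_i)\).

An inactive pair has a child of true mass at most \(a+3r(X_i)\). At each level, the expected contribution of inactive pairs to (7.3) is therefore
\[
\sum_{I:\,(i,I)\text{ inactive}}2D_{X_i}(I_0)D_{X_i}(I_1)\le2\{a+3r(X_i)\}.
\]

For active pairs, replace \(p_{il}\) by its value under \(Q\). This costs at most \(L\delta\le\sqrt L\,a\) per observation. Condition on the bits at levels below \(l\), and consider a group of size \(N\) at level \(l\). Its divergence is at most \(N\delta^2/8\le1\). By (7.2), its node has mass at most \(6\bar v\), and Lemma 4.1(b) applies with \(\bar p=18v/\bar v\).

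The statistic \(T_N\) has at most \((KL+1)^d\) coordinates, each an integer in \([0,n^{1+K^2L}]\). So we may take \(H=CL^{d+2}\). The group contributes at most \(CH(\sqrt{Nv\bar v}+\bar v)\) to the sum of (7.3) over \(i\).

For fixed \(l,v_0,v_1\), the group sizes sum to at most \(n\). By Lemma 4.3 and the Cauchy–Schwarz inequality, these groups contribute at most
\[
CH\Big(\sqrt{vh^{-d}/n}+h^{-d}/n\Big) \tag{7.4}
\]
to the mean error. The definition of \(h\) gives \(h^{-d}/n\le CL\kappa v^{-d/\beta}\). Since \(a/2\le v\le1\), (4.2) implies
\[
\kappa v^{-d/\beta}\le Ca,\qquad\kappa v^{1-d/\beta}\le C\kappa\max(1,a^{1-d/\beta})\le Ca^2.
\]
Thus (7.4) is at most \(CHLa\). There are at most \(CL^3\) triples \((l,v_0,v_1)\). Adding all terms and using Lemma 4.2 completes the proof. ∎

**Proof of Theorem 5.1.**

(i) Skip all epochs before \(L_0\) and use Section 3 afterwards. By Theorem 3.3 and Lemma 2.1(b), the total distance is at most \(C\sum_{L\ge L_0}2^{-cL}\), which is at most \(\varepsilon\) for large \(L_0\). We may assume \(c<1\). The total expected error up to time \(n\) is at most
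\[
2^{L_0}+C\sum_{2^L\le n}2^{(1-c)L}\le Cn^{1-c}.
\]

(ii) The classes \(\mathcal M(j,1/j,j)\) increase with \(j\), and every class in Assumption A is contained in one of them. Choose \(L_1<L_2<\cdots\) so that, for the \(j\)th class and \(L\ge L_j\), both bounds in Theorem 3.3 are at most \(L^{-2}\). Skip the epochs before \(L_1\), and use the construction for the \(j\)th class when \(L_j\le L<L_{j+1}\). For each fixed process, both bounds are then at most \(L^{-2}\) in all late epochs. Summing as in (i) proves the claim. ∎

**Proof of Theorem 5.2(i).**

In epoch \(L\) use the tolerance \(\varepsilon_L=\varepsilon/\{2(L+1)^2\}\). These tolerances sum to less than \(\varepsilon\). Apply Theorem 4.4 and Lemma 2.1(b), with all regressors included in \(\mathcal F_0\). This gives the distance bound, even for the infinite sequence.

Next, \(a_N(\varepsilon_L)\le C(L+1)^Ca_N(\varepsilon)\), and \(Na_N(\varepsilon)\) increases with \(N\). Each epoch with \(2^L\le n\) thus contributes at most \(C(\log n)^Cna_n(\varepsilon)\) to the total error. There are \(O(\log n)\) such epochs. ∎

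**Proof of Theorem 5.2(ii) and of the lower bound in Theorem 5.3.**

*Step 1: alternatives.* Fix a smooth nonzero function \(b\) with compact support in \((0,1)^d\), and put \(\psi(u)=-\sin2\pi u\). Let \(1/h\) and \(M\) be positive integers with \(G=Mh^{-d}\le n\). Divide \([0,1]^{d+1}\) into \(G\) boxes of side \(h\) in \(x\) and \(1/M\) in \(u\). On box \(j\), with lower corner \((x_j,u_j)\), put
\[
g_j(x,u)=b\{(x-x_j)/h\}\,\psi\{M(u-u_j)\},
\]
and put \(g_j=0\) elsewhere. For \(\omega\in\{-1,1\}^G\), let \(g_\omega=\sum_j\omega_jg_j\). For bounded \(t>0\) and large \(n\), we use two families.

- For Theorem 5.2, \(P_\omega\) has density \(1+tg_\omega/\sqrt n\) on the unit cube. Put \(U=Y\).
- For Theorem 5.3, take \(M=1\), \(X\) uniform, and \(m(x)=tn^{-1/2}\sum_j\omega_jb\{(x-x_j)/h\}\). Here \(P_0\) denotes the law with \(m=0\). Put \(U=\Phi(Y)\), where \(\Phi\) is the standard normal distribution function.

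Throughout this proof \(U\) denotes this fixed function of \(Y\), which is the true residual under \(P_0\). In both families,
\[
\chi^2(P_\omega,P_0)\le Ct^2/n,\qquad E_\omega g_\omega(X,U)\ge c_1t/\sqrt n, \tag{7.5}
\]
with constants independent of \(t\). For the normal family, the second inequality holds because \(z\mapsto E\psi(\Phi(z+\xi))\) vanishes at zero and has positive derivative there. All these laws have the same design, so they share the reference law in the definition of \(\Delta_n\).

*Step 2: a test that uses only regressors and residuals.* Put
\[
S_j=\sqrt{G/n}\sum_{i\le n}g_j(X_i,U_i),\qquad S=G^{-1/2}\sum_j\omega_jS_j,
\]
and define \(\hat S_j\) like \(S_j\), with \(\hat u_i\) in place of \(U_i\). Under \(P_0\), the variables \(S_j\) and \(S\) have mean zero and bounded fourth moments.

Suppose that, for some \(\eta\in(0,1)\),
\[
M\sqrt{n/G}\;e_n(P_0)\le\eta^{3/2}. \tag{7.6}
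\]
Since \(\sum_j|g_j(x,u)-g_j(x,u')|\le CM|u-u'|\), it follows that \(G^{-1}\sum_jE_0|\hat S_j-S_j|\le C\eta^{3/2}\).

Write \([z]_\Lambda\) for the truncation of \(z\) to \([-\Lambda,\Lambda]\). Take \(\Lambda=\eta^{-1/2}\) and set
\[
\hat S=G^{-1/2}\sum_j\omega_j[\hat S_j]_\Lambda,\qquad S^\circ=G^{-1/2}\sum_j\omega_j[S_j]_\Lambda.
\]
The average of \(E_0(\hat S-S)^2\) over \(\omega\) equals
\[
\frac1G\sum_jE_0([\hat S_j]_\Lambda-S_j)^2\le\frac1G\sum_j\Big(4\Lambda E_0|\hat S_j-S_j|+\frac{2E_0S_j^4}{\Lambda^2}\Big)\le C\eta.
\]
The average of \(E_0(S^\circ)^2\) is bounded too. Fix one \(\omega\) for which
\[
E_0(\hat S-S)^2\le C\eta,\qquad E_0(S^\circ)^2\le C.
\]

*Step 3: contradiction.* Suppose that \(\Delta_n\le\varepsilon\) at \(P_0\) and at every \(P_\omega\). Let \(\ell\) be the likelihood ratio of the samples under \(P_\omega\) and \(P_0\). By (7.5), \(E_0\ell^2\le e^{Ct^2}\) and \(E_\omega S\ge c_1t\).

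For \(t\le1\), we have \(E_0(\ell-1)^2\le Ct^2\). Put \(f=[\hat S]_{K_0}\). Then
\[
E_\omega f-E_0f=E_\omega S+E_0(\ell-1)(f-S)\ge c_1t-Ct(\sqrt\eta+1/K_0)\ge c_1t/2,
\]
if the constant \(K_0\) is large and \(\eta\) is small. The left side is at most \(4K_0\varepsilon\). If \(\varepsilon\le c_1/(16K_0)\), the choice \(t=16K_0\varepsilon/c_1\) gives a contradiction.

For larger \(\varepsilon\le\varepsilon_0\), take \(t\) to be a large constant. Since \(\mathrm{Var}_\omega S\le C\), the Chebyshev and Cauchy–Schwarz inequalities give
\[
P_\omega(\hat S>c_1t/2)\ge1-C/t^2-Ce^{Ct^2}\sqrt\eta.
\]
Under the reference law the same event has probability \(P_0(S^\circ>c_1t/2)\le C/t^2\). Choosing first \(t\) large and then \(\eta\) small gives \(\Delta_n(P_\omega)>\varepsilon_0\), again a contradiction.

In both cases \(t\le C\varepsilon\), and (7.6) fails for a constant \(\eta\). Here and below, constants may depend on \(\varepsilon_0\). Hence
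\[
e_n(P_0)\ge c\sqrt{h^{-d}/(nM)}. \tag{7.7}
\]

*Step 4: choice of scales.* In the first family, the perturbation of \(D_x(y)\) has Hölder norm at most \(Cth^{-\beta}/(M\sqrt n)\), because \(\psi\) integrates to zero over \([0,1]\). In the second family the same bound holds for \(m\). So, for a small constant \(c_2\) and \(M\le n\), all alternatives lie in the required class if
\[
1/h=\Big\lfloor\min\big\{(c_2M\sqrt n/\varepsilon)^{1/\beta},\ (n/M)^{1/d}\big\}\Big\rfloor.
\]
This integer is positive for large \(n\), and (7.7) becomes
\[
e_n(P_0)\ge c\min\Big\{\sqrt{\kappa M^{d/\beta-1}},\ 1/M\Big\}.
\]
Taking \(M=1\) gives \(c\min(1,\kappa)^{1/2}\) in both families. This proves the lower bound in Theorem 5.3, and Theorem 5.2(ii) when \(\beta\ge d\) or \(\kappa\ge1\).

If \(\beta<d\) and \(\kappa<1\), put \(a=\kappa^{\beta/(\beta+d)}\) and take \(M=\lceil1/a\rceil\le n\) in the first family. Both terms in the minimum are then at least \(a/2\). ∎

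**Proof of the upper bound in Theorem 5.3.**

If \(\kappa\ge1\), skip every time. Otherwise, let \(\Pi\) be the orthogonal projection of \(\mathbb R^n\) onto the values at the design points of piecewise polynomials of degree at most \(s\), on cubes of side \(h=1/\lceil(C\sqrt n/\varepsilon)^{1/\beta}\rceil\). Its rank is at most \(Cn\kappa\). The vector \(\mathbf m=(m(X_i))_{i\le n}\) satisfies \(\|(I-\Pi)\mathbf m\|_2\le\varepsilon\).

With an independent standard normal vector \(\xi'\), put
\[
\hat\xi=(I-\Pi)\mathbf Y+\Pi\xi',\qquad\hat u_i=\Phi(\hat\xi_i).
\]
Given the design, \(\hat\xi\) is normal with mean \((I-\Pi)\mathbf m\) and identity covariance, so \(\Delta_n\le\varepsilon\). Also \(E\|\hat\xi-\xi\|_2^2\le\varepsilon^2+Cn\kappa\). Since \(\Phi\) is Lipschitz and \(n\kappa\ge1\), we obtain \(e_n\le C\sqrt\kappa\). ∎

**Proof of Corollary 5.4.**

The error indicator is \(1\{\hat u_i\notin[\alpha/2,1-\alpha/2]\}\), and applying a function cannot increase total variation distance.

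If \(Y_i\) lies in exactly one of the two sets, then for any \(t>0\) either \(|\hat u_i-U_i|>t\), or \(U_i\) is within \(t\) of \(\alpha/2\) or \(1-\alpha/2\). The average probability is thus at most \(e_n/t+4t\). Minimize over \(t\). ∎

## References

[1] R. F. Barber and L. Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. *The Annals of Statistics*, 50, 2022.

[2] O. Barndorff-Nielsen. On the limit behaviour of extreme order statistics. *The Annals of Mathematical Statistics*, 34, 1963.

[3] P. Bertail and S. Clémençon. Regenerative block bootstrap for Markov chains. *Bernoulli*, 12, 2006.

[4] R. Bhaduri, A. Bhattacharyya, R. F. Barber, and L. Janson. Conditioning on posterior samples for flexible frequentist goodness-of-fit testing. arXiv:2511.05281, 2025.

[5] R. L. Brown, J. Durbin, and J. M. Evans. Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society, Series B*, 37, 1975.

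[6] O. Cappé, E. Moulines, and T. Rydén. *Inference in Hidden Markov Models*. Springer, New York, 2005.

[7] I. Gibbs and E. Candès. Adaptive conformal inference under distribution shift. *Advances in Neural Information Processing Systems*, 34, 2021.

[8] Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York, 2003.

[9] I. Kim, M. Neykov, S. Balakrishnan, and L. Wasserman. Local permutation tests for conditional independence. *The Annals of Statistics*, 50, 2022.

[10] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 43, 1978.

[11] R. I. Oliveira, P. Orenstein, T. Ramos, and J. V. Romano. Split conformal prediction and non-exchangeable data. *Journal of Machine Learning Research*, 25, 2024.

[12] F. J. O'Reilly and C. P. Quesenberry. The conditional probability integral transformation and applications to obtain composite chi-square goodness-of-fit tests. *The Annals of Statistics*, 1, 1973.

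[13] L. Pan and D. N. Politis. Bootstrap prediction intervals for Markov processes. *Computational Statistics & Data Analysis*, 100, 2016.

[14] R. K. Patra, B. Sen, and G. J. Székely. On a nonparametric notion of residual and its applications. *Statistics & Probability Letters*, 109, 2016.

[15] D. N. Politis. *Model-Free Prediction and Regression: A Transformation-based Approach to Inference*. Springer, New York, 2015.

[16] P. R. Rosenbaum. Conditional permutation tests and the propensity score in observational studies. *Journal of the American Statistical Association*, 79, 1984.

[17] M. Rosenblatt. Remarks on a multivariate transformation. *The Annals of Mathematical Statistics*, 23, 1952.

[18] V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, New York, 2005.

[19] L. Wang and D. N. Politis. Asymptotic validity of bootstrap confidence intervals in nonparametric regression without an additive model. *Electronic Journal of Statistics*, 15, 2021.

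[20] B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *The Annals of Probability*, 22, 1994.
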